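# Exact Worst Case of Greedy Swapping for Selecting Direct Followers in Reversible Networks with Centrality Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a leader that exchanges its direct followers one at a time, as in the greedy swapping algorithm of Mai and Abed. Existing guarantees for that algorithm bound the reduction of the cost from a baseline. Here the cost itself is compared with the optimum. Suppose that the network is reversible (for instance, undirected) and that the leader weights the agents by centrality. Then, for arbitrary trust levels, any $K$ followers that no swap improves are within a factor $(K-1+\sqrt{K^2-K+1})^2$ of optimal. Examples show that this factor is exact for every $K$, even when swapping starts from the rounded convex relaxation. With a greedy start, or any fixed number of simultaneous swaps, the worst case remains of order $K^2$. Under the same assumptions, $4k-3$ followers that no swap improves are at least as good as the best $k$, and $4k-4$ need not be. For general strongly connected networks with centrality weights, a weaker bound holds when $K>3k$. Without centrality weights, no bound in terms of $K$ exists.

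## I. Introduction

This paper examines the problem, formulated by Mai and Abed [1], of a leader that links to $K$ agents of a network so as to minimize their weighted error relative to its own opinion. The most refined method in [1] takes a greedy or convex relaxation solution and improves it by swaps. Its benefit over greedy selection was observed there in simulations but left unquantified. The contributions are as follows:

- *An exact multiplicative guarantee.* For reversible networks with centrality weights, we show that $K$ followers admitting no improving swap cost at most
$$\Lambda(K,k):=\max\Big\{1,\ \Big(\frac{k-1+\sqrt{1+k(K-1)}}{K-k+1}\Big)^2\Big\}\tag{1}$$
times as much as the best $k\le K$ followers. This factor equals $1$ once $K\ge4k-3$, and it cannot be lowered for any $k\le K\le 4k-3$.

- *Limits on combining the heuristics.* In the same class of networks, starting from the rounded convex relaxation leaves the worst case $\Lambda(K,K)\sim4K^2$ unchanged. A greedy start leaves at least $(4/3-o(1))K^2$, and exchanging up to $p$ followers at once leaves at least $(K/p)^2$.

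- *The role of the assumptions.* With centrality weights but without reversibility, the factor is at most $((K+k)/(K-3k))^2$ for $K>3k$. Without centrality weights, it is unbounded for every $K=k\ge2$.

The results differ from the usual analyses of leader selection in two respects. First, they contain no additive term and no dependence on the network size or trust levels. Second, the exact bound rests on an exchange inequality for diagonally dominant matrices instead of supermodularity. The lower bounds concern the stated heuristics and are not claims of computational hardness.

Section II gives the model and reviews related work. Section III proves the guarantee, and Section IV constructs the matching examples. Section V treats directed networks, and Section VI gives a numerical illustration.

*Notation and terminology:* Inequalities between vectors or matrices are entrywise, and $\diamond$ is the entrywise product. Subscripts that are sets select subvectors and submatrices. We write $\mathcal S-s+o$ for $(\mathcal S\setminus\{s\})\cup\{o\}$. A square matrix is *dominant* if its off-diagonal entries are nonpositive and all its row and column sums are nonnegative. Standard properties of such matrices are listed in Appendix A and used throughout.

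## II. Problem Formulation and Related Work

### A. Network Model and Assumptions

Let $W\ge0$ be the weight matrix of a strongly connected network, and let $L=\operatorname{diag}(W\mathbf 1)-W$. Agent $i$ has trust $\alpha_i\in[0,\infty]$ in the leader, effective only if $i$ is selected, and trust $\beta_i\in[0,\infty)$ in a competitor. Put $L_\beta=L+\operatorname{diag}(\boldsymbol\beta)$ and $\mathcal V_\alpha=\{i:\alpha_i>0\}$.

The unified problem of [1] assigns to a nonempty $\mathcal S\subseteq\mathcal V_\alpha$ the cost
$$J(\mathcal S)=\mathbf b^{\mathsf T}\big(L_\beta+\operatorname{diag}(\boldsymbol\alpha_{\mathcal S})\big)^{-1}\mathbf c,\qquad \mathbf b,\mathbf c\ge\mathbf 0.$$
Here $\boldsymbol\alpha_{\mathcal S}$ is padded with zeros. An infinite trust is understood as a limit, which deletes the selected agent's row and column. We write $J_k^*$ for the least cost of at most $k$ followers. The function $J$ is nonincreasing and supermodular [1, Lemma 3 and Thm. 4].

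The single leader problem (P1) has $\boldsymbol\beta=\mathbf 0$ and $\mathbf c=|W\boldsymbol\xi_0|$, where $\boldsymbol\xi_0$ is the initial error. The competitive problem (P2) has $\mathbf c=\boldsymbol\beta$. In both, $\mathbf b$ is the leader's preference vector, whose normalization does not affect cost ratios.

**Assumption 1** *(Centrality weights).* $\mathbf b=\boldsymbol\pi\diamond\mathbf c$ for some positive $\boldsymbol\pi$ with $\boldsymbol\pi^{\mathsf T}L=\mathbf 0$.

**Assumption 2** *(Reversibility).* For this $\boldsymbol\pi$, the matrix $\operatorname{diag}(\boldsymbol\pi)W$ is symmetric.

For (P1) with a common initial opinion, Assumption 1 says that each agent is weighted by its share in the leaderless DeGroot consensus. Both assumptions hold whenever $W$ is symmetric and $\mathbf b$ is a positive multiple of $\mathbf c$. On undirected networks they therefore cover:

- (P1) with a common initial opinion and degree weights, which are uniform when $W$ is stochastic;
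- (P2) with uniform weights and uniform trust in the competitor.

### B. Greedy Swapping and Stable Sets

Greedy swapping [1, Alg. 2] cycles through the current followers and replaces each by its best substitute. We retain the incumbent in a tie and stop when a whole cycle changes nothing.

Call $\mathcal S\subseteq\mathcal V_\alpha$ *$\eta$-stable* if
$$J(\mathcal S-s+o)\ge(1-\eta)J(\mathcal S)\qquad\text{for all }s\in\mathcal S,\ o\in\mathcal V_\alpha\setminus\mathcal S,$$
and *stable* if this holds with $\eta=0$. The possible final outputs of the algorithm are exactly the stable sets of size $K$. Their worst cost ratio to the optimum is the *locality gap*.

### C. Comparison to Previous Work

*1) Leader selection.* The bounds of [1] apply the theory of Nemhauser, Wolsey and Fisher [2], and its refinement by curvature, to a baseline cost minus $J$. They give no bound on $J/J_K^*$ in terms of $K$, because the baseline can be arbitrarily larger than $J_K^*$. Mackin and Patterson [3] obtain bounds of the same kind for swapping under a trace objective. With infinite trust, (P1) includes the minimization of mean hitting times to a set [4], [5]. Greedy selection yields a multiplicative bound if the budget is multiplied by a logarithm of the ratio of baseline to optimum [6].

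*2) Local search.* For metric $k$-median, Arya et al. [7] show that $p$ swaps have locality gap $3+2/p$. Their analysis is used for group closeness in [8]. It relies on the cost being a sum of distances, which $J$ is not. Madan et al. [9] analyze exchanges in experimental design by summing rank-two update inequalities, a general strategy that we also follow. Yalamanchili and Bhaskara [10] obtain guarantees with enlarged budgets for sums and maxima of effective resistances, in part through swaps on a determinant potential.

*3) Our contributions.* We know of no earlier multiplicative bound depending only on the budgets for swapping on $J$. Under Assumptions 1 and 2 we determine the best such bound. In contrast to $k$-median, it grows quadratically for every fixed swap size. It nevertheless drops to $(1+2/\varepsilon)^2$ or less when $K\ge(1+\varepsilon)k$.

## III. Exchange Inequality and Ratio Bound

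### A. Reduction and Exchange Results

To compare two follower sets, we eliminate all other agents by Kron reduction [11]. The proof of the following lemma is in Appendix B.

**Lemma 1** *(Reduction).* Let Assumption 1 hold. Let $\mathcal S,\mathcal O\subseteq\mathcal V_\alpha$ be such that $\mathcal S'=\mathcal S\setminus\mathcal O$ and $\mathcal O'=\mathcal O\setminus\mathcal S$ are nonempty. There are a dominant matrix $M$ and vectors $\mathbf q,\mathbf q'\ge\mathbf 0$, indexed by $\mathcal T=\mathcal S'\cup\mathcal O'$, such that for each $\mathcal B\subsetneq\mathcal T$ the matrix $M_{\mathcal{BB}}$ is nonsingular and
$$J\big((\mathcal S\cup\mathcal O)\setminus\mathcal B\big)=J(\mathcal S\cup\mathcal O)+E(\mathcal B),\qquad E(\mathcal B):=\mathbf q_{\mathcal B}'^{\mathsf T}M_{\mathcal{BB}}^{-1}\mathbf q_{\mathcal B}.\tag{2}$$
Under Assumption 2, $M$ is symmetric and $\mathbf q'=\mathbf q$.

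For the rest of this subsection, $M$ is symmetric and $\mathbf q'=\mathbf q$ may be any nonnegative vector. Put $G=M_{\mathcal O'\mathcal O'}^{-1}$ and $\mathbf u=G\mathbf q_{\mathcal O'}$. For a fixed $s\in\mathcal S'$, put
$$d=M_{ss},\quad \mathbf w=-M_{\mathcal O's},\quad \mathbf h=G\mathbf w,\quad \theta=d-\mathbf w^{\mathsf T}G\mathbf w,\quad f=q_s+\mathbf w^{\mathsf T}\mathbf u.$$
Note that $d>0$, $f\ge0$, $\mathbf w\ge\mathbf 0$ and $\mathbf 1^{\mathsf T}\mathbf w\le d$.

**Lemma 2** *(Swap test).* For $o\in\mathcal O'$, the difference $E(\mathcal O'-o+s)-E(\mathcal O')$ has the same sign as
$$f^2G_{oo}-2fh_ou_o-\theta u_o^2.\tag{3}$$

*Proof.* Deleting index $o$ replaces $G$ by $G-G\mathbf e_o\mathbf e_o^{\mathsf T}G/G_{oo}$, where $\mathbf e_o$ is a unit vector. Adjoining index $s$ and using block inversion shows that the difference equals
$$-\frac{u_o^2}{G_{oo}}+\frac{(f-h_ou_o/G_{oo})^2}{\theta+h_o^2/G_{oo}}.$$
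The last denominator is a Schur complement in a positive definite matrix, so it is positive. Multiplying by it and by $G_{oo}$ gives (3). ∎

The next lemma is the main step. It bounds the number of followers that can all resist replacement by members of $\mathcal O'$.

**Lemma 3** *(Exchange inequality).* Suppose that $E(\mathcal O'-o+s)\ge E(\mathcal O')>0$ for all $s\in\mathcal S'$ and $o\in\mathcal O'$. Then
$$|\mathcal S'|\le(|\mathcal O'|-1)(1+X)^2+X^2,\qquad X:=\Big(\frac1{E(\mathcal O')}\sum_{s\in\mathcal S'}\frac{q_s^2}{M_{ss}}\Big)^{1/2}.$$

*Proof.* Let $n=|\mathcal O'|$. Scale $\mathbf q$ so that $E(\mathcal O')=\mathbf q_{\mathcal O'}^{\mathsf T}\mathbf u=1$, and define
$$P=G-\mathbf u\mathbf u^{\mathsf T}.$$
The Cauchy–Schwarz inequality for the inner product given by $G$ shows that $P$ is positive semidefinite. Moreover,
$$P\mathbf q_{\mathcal O'}=\mathbf 0,\qquad \operatorname{tr}(M_{\mathcal O'\mathcal O'}P)=n-1.\tag{4}$$

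Fix $s$, and let
$$A=d-q_s^2,\qquad B=A-\mathbf w^{\mathsf T}P\mathbf w,\qquad \mu_s=\sum_ow_oP_{oo}.$$
By hypothesis, (3) is nonnegative. Substitute $G=P+\mathbf u\mathbf u^{\mathsf T}$ and observe that $\theta+2f\mathbf w^{\mathsf T}\mathbf u-f^2=B$. This gives
$$f^2P_{oo}\ge2fu_o[P\mathbf w]_o+Bu_o^2\qquad\text{for all }o\in\mathcal O'.\tag{5}$$
We combine these inequalities in two ways.

First, multiply (5) by $q_o/u_o$ and sum over the $o$ with $q_o>0$. For these indices $u_o\ge G_{oo}q_o>0$, so
$$\sum_o q_oP_{oo}/u_o=\sum_oq_oG_{oo}/u_o-1\le n-1.$$
The terms containing $P\mathbf w$ sum to zero by (4). Hence
$$B\le(n-1)f^2.\tag{6}$$

Second, we use the weights $w_o$ to show that
$$A\le\big(\sqrt{d\mu_s}+q_s\sqrt{n-1}\big)^2.\tag{7}$$
By Cauchy–Schwarz, $\sum_ow_o\sqrt{P_{oo}}\le\sqrt{d\mu_s}$. If $B\le0$, then
$$A\le\mathbf w^{\mathsf T}P\mathbf w\le\Big(\sum_ow_o\sqrt{P_{oo}}\Big)^2\le d\mu_s,$$
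and (7) holds. If $B>0$, then $A\ge B$, and $f>0$ by (6). From (5) and $[P\mathbf w]_o^2\le P_{oo}\,\mathbf w^{\mathsf T}P\mathbf w$ we obtain
$$\big(Bu_o+f[P\mathbf w]_o\big)^2\le f^2BP_{oo}+f^2[P\mathbf w]_o^2\le f^2AP_{oo}.$$
Take square roots, multiply by $w_o$ and sum:
$$fA-q_sB=B(f-q_s)+f(A-B)\le f\sqrt{A\,d\mu_s}.$$
Dividing by $f\sqrt A$ and using $B\le A$ gives $\sqrt A\le\sqrt{d\mu_s}+q_s\sqrt B/f$. Now (6) yields (7).

Finally, let $x_s=q_s/\sqrt{M_{ss}}$, so that $\sum_sx_s^2=X^2$. Dividing (7) by $d$ gives
$$1\le x_s^2+\big(\sqrt{\mu_s}+x_s\sqrt{n-1}\big)^2.\tag{8}$$
Let $D$ be diagonal with $D_{oo}=-\sum_{s\in\mathcal S'}M_{os}$. The matrix $M_{\mathcal O'\mathcal O'}-D$ is symmetric and dominant, hence positive semidefinite. By (4),
$$\sum_s\mu_s=\operatorname{tr}(DP)\le n-1.\tag{9}$$
Summing (8) over $s$ and applying the triangle inequality with (9) gives $|\mathcal S'|\le X^2+(n-1)(1+X)^2$. ∎

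The count (9) is modeled on Foster's theorem on sums of effective resistances [12].

### B. Ratio Bound

Let $\delta$ be the positive root of
$$(k-1)(1+\delta)^2+\delta^2=K.\tag{10}$$
Solving (10) shows that $\Lambda(K,k)=\max\{1,\delta^{-2}\}$. Also, $\delta\ge1$ exactly when $K\ge4k-3$. Since $1+k(K-1)\le K^2$, we have $\Lambda(K,k)\le\big(\frac{K+k-1}{K-k+1}\big)^2$.

**Theorem 1** *(Quality of stable sets).* Let Assumptions 1 and 2 hold, and let $1\le k\le K$. Every stable set $\mathcal S$ of size $K$ satisfies
$$J(\mathcal S)\le\Lambda(K,k)\,J_k^*.$$
In particular, $J(\mathcal S)\le J_k^*$ if $K\ge4k-3$. More generally, every $\eta$-stable set of size $K$ satisfies
$$\Lambda(K,k)^{-1/2}\sqrt{J(\mathcal S)}\le\sqrt{J_k^*}+\sqrt{K\eta J(\mathcal S)}.\tag{11}$$

*Proof.* It suffices to prove (11). By monotonicity, some $\mathcal O$ of size exactly $k$ attains $J_k^*$. Put $J_0=J(\mathcal S\cup\mathcal O)$. If $J(\mathcal S)=J_0$, then $J(\mathcal S)\le J_k^*$ and we are done. Otherwise $|\mathcal S'|\ge|\mathcal O'|\ge1$, and Lemma 1 gives
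$$J(\mathcal S)=J_0+E(\mathcal O'),\qquad J_k^*=J_0+E(\mathcal S'),\qquad E(\mathcal O')>0.\tag{12}$$

Increase each $q_s$, $s\in\mathcal S'$, by $\sqrt{\eta J(\mathcal S)M_{ss}}$. This leaves $E(\mathcal O')$ unchanged. It raises each $E(\mathcal O'-o+s)$ by at least $\eta J(\mathcal S)$, because the inverse in (2) is nonnegative and its $(s,s)$ entry is at least $1/M_{ss}$. Thus Lemma 3 applies to the modified vector. With $j=|\mathcal S\cap\mathcal O|$, it gives
$$K\le j+(k-j-1)(1+X)^2+X^2\le(k-1)(1+X)^2+X^2,$$
so $X\ge\delta$.

For the original vector, the same properties of the inverse give $\sum_sq_s^2/M_{ss}\le E(\mathcal S')$. The triangle inequality therefore yields
$$\delta\sqrt{E(\mathcal O')}\le\sqrt{E(\mathcal S')}+\sqrt{K\eta J(\mathcal S)}.$$
Since $\Lambda(K,k)^{-1}=\min\{1,\delta^2\}$, (12) implies
$$\frac{J(\mathcal S)}{\Lambda(K,k)}\le J_0+\Big(\sqrt{E(\mathcal S')}+\sqrt{K\eta J(\mathcal S)}\Big)^2\le\Big(\sqrt{J_k^*}+\sqrt{K\eta J(\mathcal S)}\Big)^2.\qquad∎$$

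*Remark 1 (On running time).* As in [7], one may accept only swaps that reduce the cost by more than a fraction $\eta$. Take $\eta=\varepsilon^2/(4K^3)$ with $0<\varepsilon<1$. Since $\Lambda(K,k)\le4K^2$, (11) bounds the final cost by $(1-\varepsilon)^{-2}\Lambda(K,k)J_k^*$ for all $k\le K$ simultaneously. For rational data, every value of $J$ has polynomial bit length. The number of swaps is therefore polynomial in the input length and $1/\varepsilon$.

*Remark 2 (On the gain over greedy selection).* Greedy selection alone has no such guarantee. Take a path $1,2,3$ with unit weights, infinite trust, $\boldsymbol\beta=\mathbf 0$ and $\mathbf b=\mathbf c=(1,\varepsilon,1)^{\mathsf T}$. Agent 2 is chosen first, since $2<1+(1+\varepsilon)^2$. The greedy pair then costs $1$, while $J_2^*=\varepsilon^2/2$ for small $\varepsilon$.

## IV. Worst-Case Networks

### A. A Bipartite Family and Exactness of the Bound

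Take $K$ *decoys* $\mathcal D=\{1,\dots,K\}$ and a set $\mathcal C$ of $k$ *centers*. Choose $a_s,t_s>0$ for $s\in\mathcal D$, with $\sum_sa_s=1$. Join decoy $s$ to every center by an undirected edge of weight $a_s$. Let all trust levels $\alpha_i$ be infinite, let $\boldsymbol\beta=\mathbf 0$, and set
$$b_o=c_o=1\quad(o\in\mathcal C),\qquad b_s=c_s=ka_st_s\quad(s\in\mathcal D).$$
Assumptions 1 and 2 hold. Deleting either side leaves a diagonal matrix, so
$$J(\mathcal D)=k,\qquad J(\mathcal C)=k\sum_sa_st_s^2.\tag{13}$$

**Lemma 4** *(Decoy versus center).* Let $s\in\mathcal I\subseteq\mathcal D$ and $o\in\mathcal C$. Put
$$a=\sum_{r\in\mathcal I}a_r,\qquad \omega=\frac{at_s}{1+at_s+\sum_{r\in\mathcal D\setminus\mathcal I}a_rt_r}.$$
Then $J(\mathcal I-s+o)>J(\mathcal I)$ if and only if
$$(k-1)a_s>(1-\omega)^2-\frac{a_s}{a}\,\omega^2.\tag{14}$$

*Proof.* Eliminating the decoys outside $\mathcal I$ gives $M_{\mathcal{CC}}=I-\frac{1-a}{k}\mathbf 1\mathbf 1^{\mathsf T}$ and $q_o=1+\sum_{r\in\mathcal D\setminus\mathcal I}a_rt_r$. In Lemma 2 we then have
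$$G_{oo}=1-\frac1k+\frac1{ka},\quad u_o=\frac{q_o}{a},\quad h_o=\frac{a_s}a,\quad\theta=ka_s(1-h_o),\quad f=ka_s(u_o+t_s).$$
Thus $u_o/f=(1-\omega)/(ka_s)$. Multiplying (3) by $ka_s/f^2$ gives
$$(k-1)a_s+h_o-2h_o(1-\omega)-(1-h_o)(1-\omega)^2,$$
which equals $(k-1)a_s-(1-\omega)^2+h_o\omega^2$. ∎

**Theorem 2** *(Exactness).* Let $1\le k\le K\le4k-3$ and $R<\Lambda(K,k)$. Each of (P1) and (P2) has an undirected instance on $K+k$ agents, satisfying Assumptions 1 and 2 and having one common finite trust in the leader, in which a stable set of size $K$ costs more than $RJ_k^*$.

*Proof.* Take $a_s=1/K$ and $t_s=t$. For $\mathcal I=\mathcal D$ we have $\omega=t/(1+t)$, and (14) reads $(k-1)(1+t)^2+t^2>K$. Thus for $t>\delta$, every swap from $\mathcal D$ strictly increases the cost. By (13), $J(\mathcal D)/J(\mathcal C)=t^{-2}$, which exceeds $R$ when $t$ is close to $\delta$.

These are finitely many strict inequalities, so they persist for a large common finite trust. To obtain (P1) with a common initial opinion, add self-loops that make $W\mathbf 1$ proportional to $\mathbf c$. This does not change $L$. To obtain (P2), take $\boldsymbol\beta=\varepsilon\mathbf c$ with $\varepsilon$ small. The resulting costs, divided by $\varepsilon$, converge to the previous ones as $\varepsilon\to0$. ∎

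For $k\ge2$ we have $\Lambda(4k-4,k)>1$, so the threshold $4k-3$ is exact as well.

### B. Warm Starts and Larger Swaps

Two starting sets are suggested in [1]. One is the greedy set. The other consists of the $K$ largest coordinates of a minimizer of the relaxed cost
$$F(\mathbf y)=\mathbf b^{\mathsf T}\big(L_\beta+\operatorname{diag}(\mathbf y\diamond\boldsymbol\alpha)\big)^{-1}\mathbf c,\qquad \mathbf 0\le\mathbf y\le\mathbf 1,\quad\mathbf 1^{\mathsf T}\mathbf y\le K.$$

**Theorem 3** *(Limits of the refinements).* Let $K\ge2$. Consider undirected instances of (P1) with finite trust that satisfy Assumptions 1 and 2. The supremum of $J(\mathcal S)/J_K^*$ is:

1. exactly $\Lambda(K,K)$, if $\mathcal S$ results from greedy swapping started at the rounded relaxation;
2. at least $(4/3-o(1))K^2$ as $K\to\infty$, if $\mathcal S$ results from greedy swapping started at the greedy set;
3. at least $\big(K-p+\sqrt{K^2-Kp+p^2}\big)^2/p^2\ge(K/p)^2$, over sets $\mathcal S$ of size $K$ that no exchange of at most $p$ followers improves, where $1\le p\le K$.

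*Proof.* We use the bipartite family with $k=K$. Self-loops and finite trust are introduced as in Theorem 2.

(1) The upper bound is Theorem 1. Take $a_s=1/K$ and $t_s=t>\delta$. Give the decoys trust $\alpha$ and the centers trust $\kappa\alpha$, where $\kappa>t^{-2}$ is fixed. For large $\alpha$ the set $\mathcal D$ is stable, and $J(\mathcal D)/J(\mathcal C)\to t^{-2}$. It remains to show that rounding selects $\mathcal D$.

For $\mathbf y\ne\mathbf 0$, let $Z=L+\operatorname{diag}(\mathbf y\diamond\boldsymbol\alpha)$ and $\mathbf v=Z^{-1}\mathbf c>\mathbf 0$. Then $\partial_iF=-\alpha_iv_i^2<0$. The Hessian $2\operatorname{diag}(\boldsymbol\alpha\diamond\mathbf v)Z^{-1}\operatorname{diag}(\boldsymbol\alpha\diamond\mathbf v)$ is positive definite. Hence the minimizer is unique and uses the whole budget. By symmetry, it equals some $z$ on $\mathcal D$ and $1-z$ on $\mathcal C$.

At $z=1/2$ we have $\alpha v_s\to2t$ and $\alpha v_o\to2/\kappa$ as $\alpha\to\infty$. Therefore
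$$\alpha\,\frac{dF}{dz}\Big|_{z=1/2}\longrightarrow4K\big(\kappa^{-1}-t^2\big)<0.$$
For large $\alpha$ the minimizer has $z>1/2$, and rounding selects $\mathcal D$. Now let $t\downarrow\delta$.

(2) Fix $\tau>3/2$, and set
$$\nu_i=\frac{i^2}{\sum_{j=1}^Kj^2}\le\frac{3i^2}{K^3},\qquad a_i=\frac{1-\nu_i}{K-1},\qquad t_i=\frac{\tau i}{K^2}.$$
Suppose that $i\in\mathcal I$ and $|\mathcal I|\ge i$. In Lemma 4 with $s=i$, we have $a\ge i(1-3/K)/K$, so
$$\frac{\tau i^2}{K^3}\cdot\frac{1-3/K}{1+\tau/K}\le\omega\le\frac\tau K.$$
For large $K$, uniformly in $i$ and $\mathcal I$, this gives $\omega(2-\omega)>\nu_i$. Hence $(K-1)a_i>(1-\omega)^2$, and (14) holds.

If greedy selection has chosen $m-1$ decoys and no center, some decoy $i\le m$ is still available. By the above, adding it is strictly better than adding any center. By induction the greedy set is $\mathcal D$, and the case $\mathcal I=\mathcal D$ shows that it is stable. By (13),
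$$\frac{J(\mathcal D)}{J(\mathcal C)}\ge\frac{(K-1)K^4}{\tau^2\sum_ii^2}=\Big(\frac3{\tau^2}-o(1)\Big)K^2.$$
Since $\tau>3/2$ is arbitrary, the claim follows.

(3) Take $a_s=1/K$ and $t_s=t$, and exchange $r\ge1$ decoys for centers. The solution of the remaining linear system has a common value $u$ on unselected centers and $v$ on unselected decoys, where
$$Ku-rv=K,\qquad Kv-(K-r)u=Kt.$$
The cost is
$$(K-r)u+rtv=K\,\frac{K(K-r)+2r(K-r)t+rKt^2}{K^2-r(K-r)}.$$
It exceeds $J(\mathcal D)=K$ exactly when $Kt^2+2(K-r)t>r$. If this holds for $r=p$, it holds for all $r\le p$. Letting $t$ decrease to the positive root for $r=p$ gives the stated limit of $t^{-2}$. ∎

## V. Directed Networks

Lemma 3 uses symmetry. Without it, a larger budget still gives a constant ratio. In the setting of Lemma 1, keep $G=M_{\mathcal O'\mathcal O'}^{-1}$ and define, for $s\in\mathcal S'$,
$$d_s=M_{ss},\qquad\mathbf w_s=-M_{s\mathcal O'}^{\mathsf T},\qquad\mathbf w_s'=-M_{\mathcal O's},$$
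$$f_s=q_s+\mathbf w_s^{\mathsf T}G\mathbf q_{\mathcal O'},\qquad f_s'=q_s'+\mathbf q_{\mathcal O'}'^{\mathsf T}G\mathbf w_s'.$$
The following estimate is proved in Appendix C.

**Lemma 5** *(Second moments).* Both $\sum_sf_s^2/d_s$ and $\sum_s(f_s')^2/d_s$ are at most $2\big(\sqrt{J(\mathcal S)}+\sqrt{J(\mathcal O)}\big)^2$.

**Theorem 4** *(Without reversibility).* Under Assumption 1 alone, every stable set $\mathcal S$ of size $K>3k$ satisfies
$$J(\mathcal S)\le\Big(\frac{K+k}{K-3k}\Big)^2J_k^*.$$

*Proof.* Let $\mathcal O$ be optimal of size $k$. We may assume $J(\mathcal S)>J(\mathcal O)$. By supermodularity and monotonicity, some $o\in\mathcal O'$ satisfies
$$\lambda:=J(\mathcal S)-J(\mathcal S+o)\ge\big(J(\mathcal S)-J(\mathcal O)\big)/k.$$
Put $\theta_s=d_s-\mathbf w_s^{\mathsf T}G\mathbf w_s'$, which is positive since $\mathcal O'+s\subsetneq\mathcal T$. Block inversion, supermodularity and stability give, in that order,
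$$\frac{f_sf_s'}{\theta_s}=J(\mathcal S-s)-J(\mathcal S)\ge J(\mathcal S-s+o)-J(\mathcal S+o)\ge\lambda.$$

We have $G_{ji}\le G_{ii}$, $\mathbf 1^{\mathsf T}\mathbf w_s\le d_s$ and $\sum_s\mathbf w_s'\le M_{\mathcal O'\mathcal O'}\mathbf 1$. Consequently,
$$\sum_s\Big(1-\frac{\theta_s}{d_s}\Big)\le\sum_{i\in\mathcal O'}G_{ii}\sum_s[\mathbf w_s']_i\le\mathbf 1^{\mathsf T}GM_{\mathcal O'\mathcal O'}\mathbf 1=|\mathcal O'|.$$
Thus $\sum_s\theta_s/d_s\ge K-k$. By Cauchy–Schwarz and Lemma 5,
$$\frac{K-k}{k}\big(J(\mathcal S)-J(\mathcal O)\big)\le\sum_s\frac{f_sf_s'}{d_s}\le2\Big(\sqrt{J(\mathcal S)}+\sqrt{J(\mathcal O)}\Big)^2.$$
Cancelling one factor $\sqrt{J(\mathcal S)}+\sqrt{J(\mathcal O)}$ and rearranging completes the proof. ∎

We do not claim that Theorem 4 is sharp, and the range $k\le K\le3k$ is left open for nonreversible networks. Assumption 1, however, cannot simply be dropped.

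**Theorem 5** *(Without centrality weights).* For every $K\ge2$, the ratio $J(\mathcal S)/J_K^*$ is unbounded over stable sets of size $K$. This holds for undirected networks with $\mathbf b=\mathbf 1$ and general $\mathbf c$, and for directed networks with $\mathbf b=\mathbf c=\mathbf 1$.

*Proof.* Join $K$ decoys to $K$ centers by unit weights, with infinite trust and $\boldsymbol\beta=\mathbf 0$. Let $\mathbf b=\mathbf 1$, $c_o=1$ and $c_s=\varepsilon>0$. Then $J(\mathcal D)=1$ and $J(\mathcal C)=\varepsilon$. After one swap the cost is $(K-1)u+v$, where $Ku-v=1$ and $Kv-(K-1)u=\varepsilon$. This exceeds $(K^2-1)/(K^2-K+1)\ge1$, so $\mathcal D$ is stable.

Dividing the decoy rows of $W$ and the decoy entries of $\mathbf c$ by $\varepsilon$ preserves every cost and gives the directed example. ∎

## VI. Numerical Example

Consider a four-cycle with unit weights, infinite trust and $\boldsymbol\beta=\mathbf 0$, where $\mathbf b=\mathbf c=(8,3,8,3)^{\mathsf T}$ in cyclic order. The pair $\{2,4\}$ costs $64$, and each adjacent pair costs $194/3$. Hence $\{2,4\}$ is stable, although $\{1,3\}$ costs only $9$. The ratio $64/9\approx7.11$ is already close to $\Lambda(2,2)=4+2\sqrt3\approx7.46$.

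For a benchmark of $k=10$ followers, (1) shows how quickly extra links reduce the worst case:

| $K$ | 10 | 11 | 15 | 20 | 30 | 37 |
|---|---|---|---|---|---|---|
| $\Lambda(K,10)$ | 343.7 | 90.7 | 12.1 | 4.30 | 1.54 | 1 |

## Appendix

### A. Known Matrix Results

The following are standard facts about M-matrices and diagonal dominance [13, Ch. 6], [14, Sec. 2.5].

1. Every proper principal submatrix of an irreducible dominant matrix is nonsingular.
2. A symmetric dominant matrix is positive semidefinite.
3. If $M$ is dominant and nonsingular, then $M^{-1}\ge0$ and $[M^{-1}]_{ji}\le[M^{-1}]_{ii}$. Each principal submatrix is nonsingular and satisfies $(M_{\mathcal{BB}})^{-1}\le[M^{-1}]_{\mathcal{BB}}$. In particular, $[M^{-1}]_{ii}\ge1/M_{ii}$.

### B. Proof of Lemma 1

Multiplying the linear system by $\operatorname{diag}(\boldsymbol\pi)$ makes $L_\beta$ dominant and replaces $\mathbf c$ by $\mathbf b$. For each $i$ with $0<\alpha_i<\infty$, attach a new leaf by an undirected edge of weight $\pi_i\alpha_i$, and extend $\mathbf b$ by zero. Deleting the leaf's row and column leaves the extra diagonal term $\pi_i\alpha_i$ at $i$. Eliminating an undeleted leaf restores the original matrix.

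We may therefore identify each such candidate with its leaf. The result is an irreducible dominant matrix $Y$, symmetric under Assumption 2, with
$$J(\mathcal A)=\mathbf b_{\mathcal F}^{\mathsf T}Y_{\mathcal{FF}}^{-1}\mathbf b_{\mathcal F},$$
where $\mathcal F$ is the complement of $\mathcal A$.

Let $\mathcal R$ be the complement of $\mathcal S\cup\mathcal O$. Define
$$M=Y_{\mathcal{TT}}-Y_{\mathcal{TR}}Y_{\mathcal{RR}}^{-1}Y_{\mathcal{RT}},\qquad\Pi\mathbf x=\mathbf x_{\mathcal T}-Y_{\mathcal{TR}}Y_{\mathcal{RR}}^{-1}\mathbf x_{\mathcal R}.$$
Put $\mathbf q=\Pi\mathbf b$, and define $\mathbf q'$ in the same way from $Y^{\mathsf T}$.

The map $\Pi$ is nonnegative, and $M$ has nonpositive off-diagonal entries. The vector $M\mathbf 1$ is the image under $\Pi$ of the row sums of $Y$ restricted to $\mathcal T\cup\mathcal R$, so it is nonnegative. Column sums are handled by transposition. For $\mathcal B\subsetneq\mathcal T$, block elimination in the nonsingular principal submatrix on $\mathcal B\cup\mathcal R$ shows that $M_{\mathcal{BB}}$ is nonsingular and gives (2). ∎

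### C. Proof of Lemma 5

Keep the notation of Appendix B. Column dominance gives $-\mathbf 1^{\mathsf T}Y_{\mathcal{TR}}\le\mathbf 1^{\mathsf T}Y_{\mathcal{RR}}$. Hence $\mathbf 1^{\mathsf T}\Pi\mathbf x\le\mathbf 1^{\mathsf T}\mathbf x$ for $\mathbf x\ge\mathbf 0$.

For $\mathcal B\subsetneq\mathcal T$, let $\mathcal F=\mathcal B\cup\mathcal R$, and let $\mathbf v=\mathbf v^{\mathcal B}$ be $Y_{\mathcal{FF}}^{-1}\mathbf b_{\mathcal F}$ padded with zeros. Then $\mathbf v_{\mathcal B}=M_{\mathcal{BB}}^{-1}\mathbf q_{\mathcal B}$. For $i\in\mathcal F$,
$$2b_iv_i-[Y(\mathbf v\diamond\mathbf v)]_i=v_i^2\sum_jY_{ij}-\sum_{j\ne i}Y_{ij}(v_i-v_j)^2\ge0.$$
Apply $Y_{\mathcal{FF}}^{-1}\ge0$ and restrict to $\mathcal B$. This gives $(\mathbf v\diamond\mathbf v)_{\mathcal B}\le2M_{\mathcal{BB}}^{-1}[\Pi(\mathbf b\diamond\mathbf v)]_{\mathcal B}$. Multiplying by $\mathbf 1^{\mathsf T}M_{\mathcal{BB}}\ge\mathbf 0$ yields
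$$\mathbf 1^{\mathsf T}M_{\mathcal{BB}}(\mathbf v\diamond\mathbf v)_{\mathcal B}\le2\sum_{i\in\mathcal B}[\Pi(\mathbf b\diamond\mathbf v)]_i.\tag{15}$$

First take $\mathcal B=\mathcal O'$. The right side of (15) is at most $2\mathbf b^{\mathsf T}\mathbf v=2J(\mathcal S)$. Also $\mathbf 1^{\mathsf T}M_{\mathcal O'\mathcal O'}\ge\sum_s\mathbf w_s^{\mathsf T}$ and $\mathbf 1^{\mathsf T}\mathbf w_s\le d_s$. Cauchy–Schwarz then gives
$$\sum_s(\mathbf w_s^{\mathsf T}G\mathbf q_{\mathcal O'})^2/d_s\le2J(\mathcal S).$$

Next take $\mathcal B=\{s\}$. The left side of (15) is $q_s^2/d_s$, and $\mathbf v^{\{s\}}\le\mathbf v^{\mathcal S'}$. Summing over $s$ gives
$$\sum_sq_s^2/d_s\le2\mathbf b^{\mathsf T}\mathbf v^{\mathcal S'}=2J(\mathcal O).$$

The triangle inequality proves the bound for $f_s$. Transposing $Y$ preserves every cost and gives the bound for $f_s'$. ∎
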